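\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\ebb}{\mathbb{E}}
\newcommand{\rbb}{\mathbb{R}}
\newcommand{\ecal}{\mathcal{E}}
\newcommand{\dcal}{\mathcal{D}}
\newcommand{\rcal}{\mathcal{R}}
\newcommand{\inn}[1]{\langle#1\rangle}
\newcommand{\hs}{\mathrm{HS}}
\numberwithin{equation}{section}

\title{Optimal High-Probability Rates for the Last Iterate of Unregularized Online Learning Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the upper tail of the excess generalization error of the last iterate of online gradient descent in a reproducing kernel Hilbert space, for convex losses with an $\alpha$-H\"older derivative. Lei, Shi and Guo obtained the rate $O(T^{-\frac{\alpha}{2+\alpha}}\log^2\frac T\delta)$ with probability $1-\delta$. Later high-probability bounds for constant step sizes reach the exponent $\frac12$, but they contain either a logarithm of $T$ or a power of the dimension. We show that neither is needed. For every $\alpha\in(0,1]$, a tuned constant step size gives the dimension-free rate $O(\sqrt{\log(e/\delta)/T})$. For Lipschitz losses, the step sizes $\eta_1t^{-\theta}$ with $\theta<\frac12$ give $O(T^{-\theta}\log\frac e\delta)$ at every confidence level, and a lower bound matches this jointly in $T$ and $\delta$. No minimizer needs to exist in the space. Down to polynomially small $\delta$, the logarithmic dependence on $\delta$ persists for unbounded noise with a finite moment of some order above two. The main step is an exponential tail bound for convex gradient diffusions, proved by running a second copy of the diffusion at a speed that depends on the current error.
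\end{abstract}

\section{Introduction}
Online gradient descent processes one example at a time, and in practice it returns the predictor that it holds when the data run out. A guarantee for a single run is therefore a statement about the upper tail of the error of the last iterate. This paper determines that tail for kernel methods without regularization.

Let $z_t=(x_t,y_t)$, $t\geq1$, be independent examples from a probability measure $\rho$ on $\mathcal X\times\mathcal Y\subset\rbb^d\times\rbb$. Let $K$ be a Mercer kernel on $\mathcal X$, let $(H_K,\|\cdot\|)$ be its reproducing kernel Hilbert space (RKHS), and write $K_x=K(x,\cdot)$. For a loss $\phi:\mathcal Y\times\rbb\to\rbb_+$ with derivative $\phi'$ in the second variable, the algorithm is
\begin{equation}\label{OKL}
  f_1=0,\qquad f_{t+1}=f_t-\eta_t\phi'(y_t,f_t(x_t))K_{x_t}.
\end{equation}
Its output $f_{T+1}$ is judged by the generalization error $\ecal(f)=\ebb[\phi(y,f(x))]$.

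Lei, Shi and Guo \cite{LSG} proved a high-probability bound for $f_{T+1}$ without strong convexity or projections. They assume that $\phi$ is convex with an $\alpha$-H\"older derivative, that $\ecal$ has a minimizer $f_H$ in $H_K$, that the losses of $0$ and $f_H$ are bounded, and that the step sizes are non-increasing and square-summable. With the best polynomial step sizes, their main theorem gives
\begin{equation}\label{LSG}
  \ecal(f_{T+1})-\ecal(f_H)=O\Big(T^{-\frac{\alpha}{2+\alpha}}\log^2\frac T\delta\Big)
\end{equation}
with probability $1-\delta$. They asked whether this can be improved.

The exponent $\frac12$ has since been reached in several related settings, but three gaps remain in the high-probability theory. First, with a constant step size the known bounds contain a logarithm of $T$ \cite{LZ} or a power of the dimension \cite{CC}. The logarithm is unavoidable for general smooth convex problems \cite{CR}, and a dimension-dependent bound says nothing in an infinite-dimensional RKHS. Second, a minimizer need not exist in $H_K$, and the appropriate step sizes are then not square-summable. Third, logarithmic dependence on $1/\delta$ is usually derived from bounded or light-tailed noise.

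We address all three. Put $S_T=\sum_{t=1}^T\eta_t$ and $V_T=\sum_{t=1}^T\eta_t^2$. When $f_H$ exists, our bound reads
\[
  \ecal(f_{T+1})-\ecal(f_H)=O\Big(\frac{1+V_T\log(e/\delta)}{S_T}\Big).
\]
This is the form familiar for averaged iterates. It has no additional logarithm of $T$, and its constant does not depend on the dimension or on the eigenvalue decay of the kernel.

The proof does not rest on a one-step progress inequality alone. We first consider a diffusion driven by the gradient of a convex function, and compare it with a copy that runs slightly faster whenever the error is large. The copy is a time change of a process with the original law. This bounds an exponential moment at a fixed time by a time average, which is easy to control. We then transfer the bound to \eqref{OKL} by a Gaussian coupling on a bounded number of nested time windows.

Section \ref{sec:results} states the results, Section \ref{sec:discussion} compares them with earlier work, and Section \ref{sec:proofs} contains the proofs. Two auxiliary lemmas are proved in the appendix.

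\section{Main Results}\label{sec:results}
We use the class of losses considered in \cite{LSG}.

\begin{assumption}\label{ass:loss}
For every $y$, the function $\phi(y,\cdot)$ is non-negative, convex and differentiable. There are $\alpha\in(0,1]$ and $L>0$ such that $|\phi'(y,a)-\phi'(y,b)|\leq L|a-b|^\alpha$ for all $y,a,b$.
\end{assumption}

Examples are the least squares, Huber and logistic losses, and the powers of order $1+\alpha$ of the hinge and absolute losses.

\begin{assumption}\label{ass:target}
We have $\kappa:=\sup_x\sqrt{K(x,x)}<\infty$ and $\ecal(0)<\infty$. There is a measurable function $f_*$ with $|f_*|\leq M$ that minimizes $\ecal$ over $H_K+\rbb f_*$.
\end{assumption}

One may take $f_*=f_H$ if $f_H$ exists. One may also take a bounded Bayes predictor, which need not lie in $H_K$. The excess generalization error and the approximation error are
\[
  \hat A_t=\ecal(f_t)-\ecal(f_*),\qquad \dcal(\lambda)=\inf_{f\in H_K}\big\{\ecal(f)-\ecal(f_*)+\lambda\|f\|^2\big\}.
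\]
If $f_*=f_H$, then $\dcal(\lambda)\leq\lambda\|f_H\|^2$. We impose one of two conditions on the noise. The first is the one used in \cite{LSG}:
\begin{gather}
  \sup\nolimits_y\phi(y,0)\leq M,\tag{B}\label{B}\\
  \ebb|\phi'(y,0)|^q\leq M\quad\text{for some }q\in(2,4].\tag{Q}\label{Q}
\end{gather}

\begin{assumption}\label{ass:step}
The step sizes satisfy $\eta_1\geq\dots\geq\eta_T>0$ and, for some $\Lambda\geq1$ and $\theta\in(0,1)$,
\[
  \eta_1\leq\Lambda,\qquad \eta_T\leq\Lambda T^{-\theta},\qquad S_T\leq\Lambda T\eta_T,\qquad \eta_t-\eta_{t+1}\leq\frac{\Lambda\eta_t}{t}\quad(t<T).
\]
If $\alpha=1$, we also require $\eta_1\leq1/(4L\kappa^2)$.
\end{assumption}

The step sizes may depend on $T$. The assumption covers $\eta_t=\eta_1t^{-\theta}$ for all $\theta\in(0,1)$, and constant step sizes of order at most $T^{-\theta}$. It does not require square-summability, but it excludes some irregular or very rapidly decaying sequences that \cite{LSG} allows.

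Throughout, $C$ denotes a constant that depends only on $\alpha,L,\kappa,M,\Lambda,\theta$ and, under \eqref{Q}, on $q$. Its value may change from line to line. All bounds are expressed through
\begin{equation}\label{R}
  R_T(w)=\dcal\Big(\frac1{S_T}\Big)+\frac{1+V_Tw}{S_T},\qquad w\geq1.
\end{equation}

\subsection{Convergence rates with high probability}
Our main result is the following.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{ass:loss}--\ref{ass:step} and \eqref{B} hold. Let $\delta\in(0,1)$ and $R=R_T(\log\frac e\delta)$. Then
\begin{equation}\label{main}
  \hat A_{T+1}\leq CR\quad\text{with probability at least }1-\delta,
\end{equation}
provided that at least one of the following conditions holds:
\[
  \mathrm{(a)}\ \ \delta\geq T^{-\alpha\theta/2},\qquad\quad \mathrm{(b)}\ \ S_TR^2\leq\Lambda,\qquad\quad \mathrm{(c)}\ \ \sup\nolimits_{y,a}|\phi'(y,a)|\leq M.
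\]
Without any of these conditions, $\hat A_{T+1}\leq CR\,(S_TR)^\alpha$ with probability at least $1-\delta$.
\end{theorem}

We first specialize to the setting of \cite{LSG}.

\begin{corollary}\label{cor:attained}
Suppose that Assumptions \ref{ass:loss}--\ref{ass:step} and \eqref{B} hold with $f_*=f_H$ and $\|f_H\|\leq M$. Let $w=\log\frac e\delta$. Each of the following bounds holds with probability at least $1-\delta$.
\begin{enumerate}[(i)]
\item If $V_T\leq\Lambda$, then $\hat A_{T+1}\leq Cw/S_T$ whenever $w\leq\sqrt{S_T}$, and $\hat A_{T+1}\leq Cw^{1+\alpha}/S_T$ for every $\delta$.
\item If $\eta_t\equiv c(Tw)^{-1/2}$ for a fixed $c>0$, then $\hat A_{T+1}=O(\sqrt{w/T})$ for every $\delta$.
\item If $\eta_t=\eta_1t^{-\theta}$ with fixed $\eta_1$ and $\theta\neq\frac12$, then $\hat A_{T+1}=O(T^{-\min\{\theta,1-\theta\}}w)$ under any of {\rm(a)}, {\rm(b)}, {\rm(c)}.
\end{enumerate}
\end{corollary}

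\begin{remark}
Part (ii) replaces \eqref{LSG} by the minimax rate of convex Lipschitz learning (see \cite[Section 4.2]{CC}), for every $\alpha$ and without a Lipschitz condition. By (i), the choice $\eta_t\equiv cT^{-1/2}$, which does not depend on $\delta$, gives $O(T^{-1/2}\log\frac e\delta)$ as long as $\log\frac e\delta\leq\sqrt c\,T^{1/4}$.
\end{remark}

When $f_*\notin H_K$, a horizon-free sequence balances the two terms of \eqref{R}.

\begin{corollary}\label{cor:approx}
Suppose that Assumptions \ref{ass:loss}--\ref{ass:step} and \eqref{B} hold, and that $\dcal(\lambda)=O(\lambda^\beta)$ for some $\beta\in(0,1)$. Let $\eta_t=\eta_1t^{-\theta}$ with fixed $\eta_1$ and $\theta=\frac\beta{1+\beta}$. Under any of {\rm(a)}, {\rm(b)}, {\rm(c)}, with probability at least $1-\delta$,
\[
  \hat A_{T+1}=O\Big(T^{-\frac\beta{1+\beta}}\log\frac e\delta\Big).
\]
\end{corollary}

\begin{remark}
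Theorem \ref{thm:main} does not follow by combining a sharp bound in expectation with the usual martingale estimate. Take $\eta_t\equiv\eta\asymp T^{-1/2}$. A bound $\ebb\hat A_{T+1}=O(\eta)$, Markov's inequality and Lemma \ref{lem:envelope} below would give only $\eta\min\{1/\delta,\log(T/\delta)\}$. At $\delta=1/\log T$ this is $\eta\log T$, whereas Theorem \ref{thm:main} gives $\eta\log\log T$. Under (c), integrating the tail controls all moments: $(\ebb\hat A_{T+1}^k)^{1/k}\leq CR_T(k)$ for $k\geq1$.
\end{remark}

The central ingredient is the following estimate in continuous time. Its constants do not involve the horizon, the dimension or the smoothness of $G$.

\begin{proposition}\label{prop:diffusion}
Let $G:H_K\to\rbb_+$ be convex with a Lipschitz gradient. Let $B$ be a centered Brownian motion in a finite-dimensional subspace of $H_K$, with any covariance such that $\ebb\|B_1\|^2\leq\sigma^2$. Let $\tau,\nu>0$, and let $\gamma:\rbb_+\to\rbb_+$ be such that $\sigma\gamma$ is bounded by $\nu$ and is $(\nu/\tau)$-Lipschitz. For $f\in H_K$, the solution of
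\begin{equation}\label{sde}
  dX_u=-\nabla G(X_u)\,du-\gamma(u)\,dB_u,\qquad X_0=f,
\end{equation}
satisfies $\Pr\{G(X_\tau)>2G(f)+16\nu^2w\}\leq6e^{-w}$ for all $w>0$.
\end{proposition}

\subsection{Convergence rates with unbounded noise}
Because the tail in Theorem \ref{thm:main} comes from a diffusion, it does not require the data to have light tails.

\begin{theorem}\label{thm:moment}
Suppose that Assumptions \ref{ass:loss}--\ref{ass:step} and \eqref{Q} hold. For every $\delta\in(0,1)$,
\[
  \Pr\Big\{\hat A_{T+1}>CR_T\Big(\log\frac e\delta\Big)\Big\}\leq\delta+CT^{-\frac{\alpha\theta(q-2)}{2q}}+C\Big(\frac{\eta_1^2}{V_T}\Big)^{\frac q2-1}.
\]
\end{theorem}

\begin{remark}
The ratio $\eta_1^2/V_T$ equals $1/T$ for constant step sizes, and it is $O(T^{2\theta-1})$ for $\eta_t=\eta_1t^{-\theta}$ with $\theta<\frac12$. In both cases \eqref{main} therefore holds for $\delta\geq CT^{-c}$, with some $c>0$. The algorithm is unchanged, and no gradient is clipped.
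\end{remark}

\subsection{Lower bounds}
\begin{theorem}\label{thm:lower}
Let $\phi$ be the least squares loss $\frac12(y-a)^2$ or the Huber loss with threshold $1$. Let $K$ be the linear kernel on the unit ball of $\rbb^d$, and let $\mathcal Y=[-1,1]$. Suppose that Assumption \ref{ass:step} holds with $\eta_1\leq\frac14$, and that $S_T\geq1$. There is $c>0$, depending only on $\Lambda$ and $\theta$, with the following property. Whenever $e^{-c/\eta_T}\leq\delta\leq c$, there are $d$ and $\rho$ with $\|f_H\|\leq1$ such that
\[
  \Pr\Big\{\ecal(f_{T+1})-\ecal(f_H)\geq c\Big(\frac{1+V_T}{S_T}+\eta_T\log\frac1\delta\Big)\Big\}\geq\delta.
\]
\end{theorem}

\begin{remark}
When $f_*=f_H$, the dependence of \eqref{main} on $T$ is thus sharp for all these step sizes. In particular, the factor $V_T\asymp\log T$ for $\eta_t\asymp t^{-1/2}$ cannot be removed. The bound is sharp jointly in $T$ and $\delta$, in the range of Theorem \ref{thm:lower}, whenever $V_T=O(\eta_TS_T)$. This covers constant step sizes and $\eta_t=\eta_1t^{-\theta}$ with $\theta<\frac12$. We do not claim that the dependence on $\delta$ is sharp for faster decay, or that the ranges in (a) and (b) are the largest possible.
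\end{remark}

\section{Discussions}\label{sec:discussion}
We compare our results with earlier bounds in expectation and with high probability, and then record the sources of the techniques.

\subsection{Related work on convergence in expectation}
Shamir and Zhang \cite{SZ} proved the last-iterate rate $O(T^{-1/2}\log T)$ for Lipschitz convex problems on bounded domains. For \eqref{OKL}, Ying and Zhou \cite{YZ} studied losses with H\"older derivatives, and Lin and Zhou \cite{LinZ} obtained rates under polynomial decay of $\dcal$, with a logarithmic factor. For smooth sample losses, rates that are optimal up to logarithms and require no uniform variance bound appear in \cite{ASSK,GCKP,SK}. Beretta et al.\ \cite{BCCP} removed the logarithm in dimension one under additive i.i.d.\ noise.

In general the logarithm is necessary. This is shown for nonsmooth objectives in \cite{HLPR,ZG,KS}. Condat and Richt\'arik \cite{CR} show it for smooth objectives with a constant step size and a general stochastic oracle. Our proof uses two further properties of \eqref{OKL}. The examples are identically distributed, and the inclusion of $H_K$ in $L^2$ has Hilbert--Schmidt norm at most $\kappa$.

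\subsection{Related work on convergence rates with high probability}
After \cite{LSG}, Lei and Tang \cite{LT} obtained rates for stochastic mirror descent that are optimal up to logarithms, without bounded subgradients. Harvey et al.\ \cite{HLPR} proved the last-iterate bound $O(T^{-1/2}\log T\log\frac1\delta)$ on bounded domains. Liu and Zhou \cite{LZ} treated unbounded domains and smooth objectives under uniformly sub-Gaussian noise. With the best constant step size their rate is $O(\sqrt{\log T\log(1/\delta)/T})$. Corollary \ref{cor:attained}(ii) removes the factor $\sqrt{\log T}$ for \eqref{OKL}, and it allows the gradient noise to grow with the iterate, as it does for least squares.

The logarithm can also be removed by step sizes designed to decay towards a known horizon \cite{JNN,LZ}. Those results do not cover the constant and horizon-free sequences studied here. Eldowa and Paudice \cite{EP} allow noise with polynomial tails in nonsmooth problems, at the price of a worse dependence on $1/\delta$.

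The closest result is due to Cesari and Colomboni \cite[Theorem 3]{CC}. For i.i.d.\ convex $1$-Lipschitz losses on $\rbb^d$, a constant step size $\eta$ and initial distance $D$ to a minimizer, they prove the bound
\[
  O\Big(\frac{D^2}{\eta T}+\eta\Big(d^2+d^{3/2}\log\frac{ed}\delta\Big)\Big).
\]
Their losses need not be smooth or depend on a linear prediction, so neither result contains the other. For the problems that both cover, Theorem \ref{thm:main} removes all dependence on $d$. It also applies to decaying step sizes, non-Lipschitz losses and targets outside $H_K$.

\subsection{Related work on the techniques}
Self-bounding inequalities were used for \eqref{OKL} in \cite{YZ,LSG}, and comparison with an earlier iterate comes from \cite{SZ}. Lemma \ref{lem:envelope} is a version of the moving-comparator argument of \cite{ZG,LZ}. We write it with a time-varying Moreau envelope, as in \cite{OPW}; see also \cite[Lemma A.1]{CC}. The auxiliary Lemma \ref{lem:coupling} adapts the martingale embedding method of Eldan, Mikulincer and Zhai \cite{EMZ}. It uses binary splitting in the manner of Dubins \cite{Dubins} and the standard dyadic representation of partial sums (see, e.g., \cite{DNPR}).

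Comparing an evolution with a copy run at another constant speed is classical for nonlinear semigroups \cite{BC} and for diffusions \cite{Kuwada}. In Proposition \ref{prop:diffusion} a constant speed would control only the mean. Making the speed depend on the error is what yields an exponential tail, and we have not seen this argument in the analysis of stochastic gradient methods.

\section{Proofs}\label{sec:proofs}
Assumptions \ref{ass:loss}--\ref{ass:step}, and one of \eqref{B} and \eqref{Q}, are in force throughout. We write $\eta=\eta_T$, $p=\frac\alpha{1+\alpha}$ and $F(f)=\ecal(f)-\ecal(f_*)$. We set $\eta_{T+1}=\eta$, and $\ebb_t$ denotes expectation given $z_1,\dots,z_{t-1}$. Let $\|h\|_\rho=(\ebb\, h(x)^2)^{1/2}$, so that $\|h\|_\rho\leq\kappa\|h\|$. Since $t\eta_t\leq S_T\leq\Lambda T\eta$ for $t\leq T$ and $V_T\geq\eta S_T$,
\begin{equation}\label{steps}
  \eta\leq\eta_t\leq2\Lambda\eta\quad(T/2\leq t\leq T+1),\qquad R_T(w)\geq\eta w,\qquad S_TR_T(w)\geq1+V_Tw.
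\end{equation}
Also $R_T(cw)\leq cR_T(w)$ for $c\geq1$. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:scalar}
Let $\varphi:\rbb\to\rbb_+$ be convex with $|\varphi'(a)-\varphi'(b)|\leq L|a-b|^\alpha$. For all $a,b,h\in\rbb$ and all $t$,
\begin{gather}
  |\varphi'(a)|\leq C\varphi(a)^p,\qquad 2\eta_t\kappa^2\varphi'(a)^2\leq\varphi(a)+C\eta_t,\label{self}\\
  \varphi(a+h)+\varphi(a-h)\leq2\varphi(a)+2L|h|^{1+\alpha},\label{mid}\\
  (\varphi'(a)-\varphi'(b))(a-b+h)\geq-L|h|^{1+\alpha}.\label{mono}
\end{gather}
\end{lemma}

We separate the noise at $f_*$ from the rest of the gradient. Put
\begin{gather*}
  g(f,z)=\phi'(y,f(x))K_x,\qquad\zeta(z)=\phi'(y,f_*(x))K_x,\\
  \ell(z,a)=\phi(y,a)-\phi(y,f_*(x))-\phi'(y,f_*(x))(a-f_*(x)).
\end{gather*}
Then $g(f,z)=\zeta(z)+\ell'(z,f(x))K_x$, and Lemma \ref{lem:scalar} applies to $\ell(z,\cdot)$. Under \eqref{Q}, $\ebb\|\zeta\|^q\leq C$. Under \eqref{B}, \eqref{self} bounds $\phi'(y,0)$, so $\|\zeta\|\leq C$ and $\|g(f,z)\|\leq C(1+\|f\|^\alpha)$.

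The first-order condition for $f_*$ says that $\ebb[\phi'(y,f_*(x))h(x)]=0$ for all $h\in H_K+\rbb f_*$. Hence $\ebb\zeta=0$ and $F(f)=\ebb\,\ell(z,f(x))$. By Lemma \ref{lem:scalar} and Jensen's inequality, for $f,h\in H_K$,
\begin{gather}
  \ebb\|g(f,z)-\zeta(z)\|^2\leq CF(f)^{2p},\qquad\|\nabla F(f)\|\leq CF(f)^p,\label{var}\\
  F(f+h)\leq2F(f)+2L\|h\|_\rho^{1+\alpha}.\label{double}
\end{gather}
The H\"older condition also gives $0\leq\ell(z,f(x))\leq C(1+\|f\|^2)$. We abbreviate $g_t=g(f_t,z_t)$, $\zeta_t=\zeta(z_t)$ and $\ell_t(f)=\ell(z_t,f(x_t))$.

\begin{lemma}\label{lem:one-step}
For every $\tilde f\in H_K$,
\begin{equation}\label{one-step}
  \|f_{t+1}-\tilde f\|^2\leq\|f_t-\tilde f\|^2-2\eta_t\inn{f_t-\tilde f,\zeta_t}-\eta_t\ell_t(f_t)+2\eta_t\ell_t(\tilde f)+\eta_t^2(C+2\|\zeta_t\|^2).
\end{equation}
Under \eqref{B}, we have $\|f_t\|^2\leq CS_T$ for all $t\leq T+1$.
\end{lemma}
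\begin{proof}
Convexity gives $\inn{f_t-\tilde f,g_t-\zeta_t}\geq\ell_t(f_t)-\ell_t(\tilde f)$, and \eqref{self} gives $\eta_t\|g_t\|^2\leq2\eta_t\|\zeta_t\|^2+\ell_t(f_t)+C\eta_t$. Expanding the square proves \eqref{one-step}. The same expansion with $\tilde f=0$ and with $\phi$ in place of $\ell$ gives $\|f_{t+1}\|^2\leq\|f_t\|^2+2\eta_t\phi(y_t,0)+C\eta_t^2$, as in \cite{LSG}. Summing proves the second claim.
\end{proof}

Under \eqref{B} it follows that $\hat A_{T+1}\leq C(1+S_T)$, while $R_T\geq1/S_T$. In Theorem \ref{thm:main} we may therefore assume that $S_T$, and hence $T\geq S_T/\Lambda$, exceeds any prescribed constant. Theorem \ref{thm:moment} is trivial for bounded $T$. In Sections \ref{sec:entrance}--\ref{sec:high} we accordingly assume that $T\geq4$ and $\eta\leq1$, and that $S_T\geq1$ under \eqref{B}.

\subsection{Proofs for reaching a sublevel set}\label{sec:entrance}
We first show that some late iterate has a small error. Let
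\[
  \Omega_0=\Big\{\sum_{t=1}^T\eta_t^2\big(\|\zeta_t\|^2+\ebb\|\zeta\|^2\big)\leq C_0V_T\Big\}.
\]
Under \eqref{B} we choose the constant $C_0$ so that $\Omega_0$ always holds. Under \eqref{Q} we take $C_0=1+2\ebb\|\zeta\|^2$. The von Bahr--Esseen inequality \cite{vBE} states that $\ebb|\sum_tY_t|^r\leq2\sum_t\ebb|Y_t|^r$ for independent centered variables and $1\leq r\leq2$. With $r=q/2$ it gives
\begin{equation}\label{omega0}
  \Pr\{\Omega_0^c\}\leq CV_T^{-q/2}\sum_{t=1}^T\eta_t^q\leq C(\eta_1^2/V_T)^{\frac q2-1}.
\end{equation}
We also use two Chernoff bounds. If $Y_t\in[0,b]$ is a function of $z_1,\dots,z_t$, then each of
\begin{equation}\label{chernoff}
  \sum_tY_t\leq2\sum_t\ebb_tY_t+bw,\qquad\sum_t\ebb_tY_t\leq2\sum_tY_t+2bw
\end{equation}
holds with probability at least $1-e^{-w}$. They follow from $e^a\leq1+2a$ and $e^{-a}\leq1-a/2$ on $[0,1]$.

\begin{lemma}\label{lem:entrance}
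Let $w\geq1$ and $R=R_T(w)$. Suppose that \eqref{B} holds or that $\eta w\leq1$. With probability at least $\Pr\{\Omega_0\}-4e^{-w}$,
\[
  \max_{t\leq T+1}\|f_t\|^2\leq CS_TR\qquad\text{and}\qquad\min_{T/2\leq t\leq T}F(f_t)\leq CR.
\]
\end{lemma}
\begin{proof}
Fix $\tilde f$ and $t_0$, and put $Y_t=-2\eta_t\inn{f_t-\tilde f,\zeta_t}$. Since $e^{a-a^2/2}\leq1+a+a^2/2$ on $\rbb$, the process
\[
  \exp\sum_{t=t_0}^{n-1}\Big(\lambda Y_t-\frac{\lambda^2}2(Y_t^2+\ebb_tY_t^2)\Big)
\]
is a supermartingale. Apply the maximal inequality with $\lambda=1/(4C_0V_T)$. On $\Omega_0$, outside an event of probability $e^{-w}$, we get for all $t_0\leq n\leq T+1$
\[
  \sum_{t=t_0}^{n-1}Y_t\leq\frac12\max_{t_0\leq t\leq n}\|f_t-\tilde f\|^2+4C_0V_Tw.
\]
Sum \eqref{one-step} and absorb the maximum into the left side. For all such $n$ this gives
\begin{equation}\label{summed}
  \|f_n-\tilde f\|^2+\sum_{t=t_0}^{n-1}\eta_t\ell_t(f_t)\leq2\|f_{t_0}-\tilde f\|^2+4\sum_{t=t_0}^{n-1}\eta_t\ell_t(\tilde f)+CV_Tw.
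\end{equation}

We claim that on $\Omega_0$, outside an event of probability $3e^{-w}$,
\begin{equation}\label{claim}
  \max_{t\leq T+1}\|f_t\|^2+\sum_{T/2\leq t\leq T}\eta_t\ell_t(f_t)\leq CS_TR.
\end{equation}
For $\tilde f=0$ and $t_0=1$, the right side of \eqref{summed} is at most $C(S_{n-1}+V_Tw)$. If $\eta w>1$, then $R\geq1$ and \eqref{claim} follows.

If $\eta w\leq1$, let $t_0$ be the first index with $\eta_{t_0}\leq2\Lambda/w$. Then $t_0\leq\lceil T/2\rceil$ by \eqref{steps}, and $S_{t_0-1}\leq V_Tw$. The bound just obtained gives $\|f_t\|^2\leq CV_Tw$ for $t\leq t_0$. Choose $\tilde f$ with $S_TF(\tilde f)+\|\tilde f\|^2\leq S_TR$, which is possible by \eqref{R}. For $t\geq t_0$ we have $\eta_t\ell_t(\tilde f)\leq CS_TR/w$. Hence \eqref{chernoff} gives $\sum_{t=t_0}^T\eta_t\ell_t(\tilde f)\leq CS_TR$. A second use of \eqref{summed} proves \eqref{claim}.

Finally, let $b=CS_TR$ if $\eta w\leq1$, and $b=CS_T$ otherwise. In both cases $bw\leq CTR$. By \eqref{claim} in the first case and Lemma \ref{lem:one-step} in the second, $\sup_z\ell(z,f_t(x))\leq b$ for all $t\leq T$. Apply the second bound in \eqref{chernoff} to $\ell_t(f_t)$ multiplied by the indicator of this condition, which depends only on $f_t$. We obtain $\sum_{T/2\leq t\leq T}F(f_t)\leq CS_TR/\eta+2bw\leq CTR$.
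\end{proof}

The next lemma shows that an iterate close to a sublevel set soon enters a slightly larger one.

\begin{lemma}\label{lem:hitting}
There is a constant $C_1$ with the following property. Let $r\geq\eta$ and $T/2\leq s\leq T+1$, and start the recursion from a fixed $f_s=f$. Then
\begin{equation}\label{hitting}
  \Pr\Big\{\min_{s\leq t\leq T+1}F(f_t)>C_1r\Big\}\leq\inf_{\tilde f:\,F(\tilde f)\leq r}\frac{\|f-\tilde f\|^2}{\eta r(T+2-s)}.
\end{equation}
If $F(f)\leq r$, then $\sum_{t=s}^{n-1}\ebb F(f_t)\leq C(n-s)r$ for $s<n\leq T+1$.
\end{lemma}
\begin{proof}
If $F(\tilde f)\leq r$, then \eqref{one-step} and \eqref{steps} give, for a suitable $C_1$,
\[
  \ebb_t\|f_{t+1}-\tilde f\|^2\leq\|f_t-\tilde f\|^2-\eta_t\big(F(f_t)-(C_1-1)r\big).
\]
Taking $\tilde f=f$ and summing proves the second claim. For the first, let $N$ be the number of consecutive indices $t=s,s+1,\dots$, up to $T+1$, at which $F(f_t)>C_1r$. At each of them the conditional decrease is at least $\eta r$. Optional stopping gives $\eta r\,\ebb N\leq\|f-\tilde f\|^2$, and Markov's inequality gives \eqref{hitting}.
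\end{proof}

\subsection{Proofs for the diffusion}
The proof of Proposition \ref{prop:diffusion} has two steps. We bound a time average of exponential moments, and then pass from the time average to the terminal time.

\begin{proof}[Proof of Proposition \ref{prop:diffusion}]
Put $\lambda=1/(16\nu^2)$. Since $\nabla G$ is Lipschitz, \eqref{sde} has a pathwise unique solution, and $\sup_{u\leq\tau}\|X_u\|$ has moments of all orders. The stochastic integrals below are therefore martingales.

\emph{Step 1: the time average.}
Let $m(r)=\int_0^\tau\Pr\{G(X_u)>r\}\,du$. Fix $r\geq G(f)$ and put $r'=r+\nu^2/2$. Starting from $\mu'_0=0$, let $\mu_j$ be the first time after $\mu'_{j-1}$ at which $G(X)=r'$, and let $\mu'_j$ be the next time at which $G(X)=r$. Cap all these times at $\tau$. It\^o's formula and convexity give
\[
  0\leq\ebb\|X_{\mu'_j}-X_{\mu_j}\|^2\leq\ebb\int_{\mu_j}^{\mu'_j}\big(2(r'-G(X_u))+\nu^2\big)\,du.
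\]
The set $I=\bigcup_j[\mu_j,\mu'_j)$ contains every $u<\tau$ with $G(X_u)>r'$, and $G(X_u)>r$ on $I$. Summing over $j$, we obtain
\[
  \ebb\int_0^\tau(G(X_u)-r')_+\,du\leq\ebb\int_I\Big(G(X_u)-r'+\frac{\nu^2}2\Big)du\leq\nu^2\,\ebb|I|\leq\nu^2m(r).
\]
Thus $m(r+4\nu^2)\leq m(r)/3$, and $m(G(f)+4j\nu^2)\leq3^{-j}\tau$ for all integers $j\geq0$. Consequently,
\begin{equation}\label{occupation}
  \ebb\int_0^\tau e^{2\lambda G(X_u)}\,du\leq\tau e^{2\lambda G(f)}\Big(1+\sum_{j\geq0}3^{-j}e^{(j+1)/2}\Big)\leq5\tau e^{2\lambda G(f)}.
\end{equation}

\emph{Step 2: the change of speed.}
Fix $k>0$, and define $\psi$ by $\psi(0)=1/\lambda$ and $\psi'(r)=e^{\lambda\min\{r,k\}}$. Both $\psi$ and $\psi'$ are Lipschitz on $\rbb_+$. For $\epsilon\in(0,1)$ put
\[
  \Psi=\psi\circ G,\qquad a_u=\psi'(G(X_u)),\qquad b_u=\int_0^ua_v\,dv,\qquad\vartheta(u)=u+\epsilon b_u.
\]
The process $a$ is adapted, bounded and at least $1$. With the same Brownian motion, let $Y$ solve
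\[
  dY_u=-(1+\epsilon a_u)\nabla G(Y_u)\,du-\sqrt{1+\epsilon a_u}\;\gamma(\vartheta(u))\,dB_u,\qquad Y_0=f.
\]
Each $\vartheta^{-1}(v)$ is a bounded stopping time. By L\'evy's characterization, $\tilde B_v=\int_0^{\vartheta^{-1}(v)}\sqrt{1+\epsilon a_u}\,dB_u$ is a Brownian motion with the law of $B$. The process $\tilde X_v=Y_{\vartheta^{-1}(v)}$ solves \eqref{sde} with $\tilde B$ in place of $B$. Hence $\tilde X$ and $X$ have the same law.

We now compare $Y$ with $X$. By convexity,
\[
  \big\langle Y_u-X_u,\ \nabla G(X_u)-(1+\epsilon a_u)\nabla G(Y_u)\big\rangle\leq\epsilon a_u\big(G(X_u)-G(Y_u)\big).
\]
The noise coefficients satisfy $\sigma|\sqrt{1+\epsilon a_u}\,\gamma(\vartheta(u))-\gamma(u)|\leq\epsilon\nu(a_u/2+b_u/\tau)$. Since $b_u^2\leq\tau\int_0^\tau a_v^2\,dv$ for $u\leq\tau$, we have $\int_0^\tau(a_u/2+b_u/\tau)^2du\leq\frac94\int_0^\tau a_u^2\,du$. It\^o's formula and $\ebb\|Y_\tau-X_\tau\|^2\geq0$ therefore give
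\begin{equation}\label{speed}
  \ebb\int_0^\tau a_u\big(G(Y_u)-G(X_u)\big)\,du\leq\frac98\epsilon\nu^2\,\ebb\int_0^\tau a_u^2\,du.
\end{equation}

In the rest of this proof, $O(\cdot)$ refers to $\epsilon\to0$ with everything else fixed. By the Gronwall and Burkholder inequalities, $\sup_{u\leq\tau}\|Y_u-X_u\|=O(\epsilon)$ in $L^4$. Since $\nabla G$ grows at most linearly, $\sup_{u\leq\tau}|G(Y_u)-G(X_u)|=O(\epsilon)$ in $L^2$. Taylor's formula for $\psi$ turns \eqref{speed} into
\begin{equation}\label{speed2}
  \frac1\epsilon\,\ebb\int_0^\tau\big(\Psi(Y_u)-\Psi(X_u)\big)\,du\leq\frac98\nu^2\,\ebb\int_0^\tau a_u^2\,du+O(\epsilon).
\end{equation}

On the other hand, the substitution $v=\vartheta(u)$ gives
\[
  \int_0^\tau(1+\epsilon a_u)\Psi(Y_u)\,du=\int_0^{\tau+\epsilon b_\tau}\Psi(\tilde X_v)\,dv.
\]
The integrals of $\Psi(\tilde X)$ and $\Psi(X)$ over $[0,\tau]$ have the same expectation. Hence
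\[
  \ebb\Big[\frac1\epsilon\int_\tau^{\tau+\epsilon b_\tau}\Psi(\tilde X_v)\,dv\Big]=\ebb\int_0^\tau a_u\Psi(Y_u)\,du+\frac1\epsilon\,\ebb\int_0^\tau\big(\Psi(Y_u)-\Psi(X_u)\big)\,du.
\]
In the integral on the left, $\tilde X_v=Y_u$ for some $u\in[\tau-\epsilon b_\tau,\tau]$. The expression in brackets thus converges in probability to $b_\tau\Psi(X_\tau)$. Fatou's lemma and \eqref{speed2} yield the key inequality
\begin{equation}\label{key}
  \ebb\big[b_\tau\Psi(X_\tau)\big]\leq\ebb\int_0^\tau\Big(a_u\Psi(X_u)+\frac98\nu^2a_u^2\Big)du.
\end{equation}
Here $b_\tau\geq\tau$, while $a_u$ and $\lambda\Psi(X_u)$ are at most $e^{\lambda G(X_u)}$. Letting $k\to\infty$ and using \eqref{occupation}, we get
\[
  \ebb\, e^{\lambda G(X_\tau)}\leq5\Big(1+\frac98\lambda\nu^2\Big)e^{2\lambda G(f)}\leq6e^{2\lambda G(f)}.
\]
The proposition follows from Markov's inequality.
\end{proof}

\subsection{Proofs for moderate confidence levels}
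To use Proposition \ref{prop:diffusion}, we approximate the accumulated noise by a Brownian motion. By \eqref{mono}, it suffices to do this in the weak norm $\|\cdot\|_\rho$, where the dimension plays no role. The following lemma is proved in the appendix.

\begin{lemma}\label{lem:coupling}
Let $\xi_1,\dots,\xi_m$ be independent, centered, finitely valued random elements of $H_K$ with $\|\xi_k\|\leq b$, and let $\pi_1,\dots,\pi_m\geq0$. Let $\chi_1,\dots,\chi_m$ be independent centered Gaussian elements such that $\chi_k$ has the covariance of $\xi_k$. The two sequences admit a coupling with
\[
  \sum_{j=1}^m\pi_j\,\ebb\Big\|\sum_{k=1}^j(\xi_k-\chi_k)\Big\|_\rho^2\leq Cb^2\log^3(2m)\sum_{j=1}^m\pi_j.
\]
\end{lemma}

Put $\alpha'=\alpha$ under \eqref{B} and $\alpha'=\alpha(1-2/q)$ under \eqref{Q}, and let $\varepsilon=\eta^{\alpha'}\log^3T$. The next proposition turns one good iterate into another that is much closer to the end of the run.

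\begin{proposition}\label{prop:stage}
There is a constant $C_2\geq1$ with the following property. Let $w\geq1$, $r\geq\eta w$ and $T/2\leq s<n\leq T+1$. Start the recursion from a fixed $f_s=f$ with $F(f)\leq r$. Then
\[
  \Pr\Big\{\min_{n\leq t\leq T+1}F(f_t)>C_2r\Big\}\leq6e^{-w}+C\varepsilon\,\frac{T+2-s}{T+2-n}.
\]
\end{proposition}
\begin{proof}
Put $m=n-s$, $u_t=\sum_{k=s}^{t-1}\eta_k$ and $\tau=u_n$.

\emph{Step 1: regularizing the noise and the loss.}
Let $\sigma^2=1+\ebb\|\zeta\|^2$. There is a centered, finitely valued function $\bar\zeta(z)$ with
\begin{equation}\label{barzeta}
  \|\bar\zeta\|^2\leq C\eta^{\alpha'-\alpha},\qquad\ebb\|\bar\zeta\|^2\leq\sigma^2,\qquad\ebb\|\zeta-\bar\zeta\|^2\leq C\eta^{\alpha'}.
\end{equation}
Under \eqref{B}, take the conditional expectation of $\zeta$ on a sufficiently fine finite partition, which exists because $H_K$ is separable. Under \eqref{Q}, first set $\zeta$ to zero where $\|\zeta\|>\eta^{-\alpha/q}$ and subtract the mean. This changes $\zeta$ by at most $\eta^{\alpha'}\ebb\|\zeta\|^q$ in mean square. Write $\bar\zeta_t=\bar\zeta(z_t)$.

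For $h\in H_K$ define
\[
  G(h)=\frac1{2\eta}\int_{-\eta}^\eta\ebb\,\ell(z,h(x)+a)\,da.
\]
The averaged loss has second derivative at most $L(2\eta)^{\alpha-1}$, so $G$ is convex with a Lipschitz gradient. By convexity and \eqref{mid}, $F\leq G\leq F+L\eta^{1+\alpha}$. Apply \eqref{mono} pointwise and average over $z$ and $a$. For $h_1,h_2,h\in H_K$ this gives
\begin{align}
  \inn{\nabla G(h_1)-\nabla G(h_2),\,h_1-h_2+h}&\geq-L\|h\|_\rho^{1+\alpha},\label{monoGG}\\
  \inn{\nabla F(h_1)-\nabla G(h_2),\,h_1-h_2+h}&\geq-L(\|h\|_\rho+\eta)^{1+\alpha}.\label{monoFG}
\end{align}

\emph{Step 2: passing to additive noise.}
Let $W$ be the gradient flow with jumps defined by
\[
  W_u=f-\int_0^u\nabla G(W_v)\,dv-\sum_{t\geq s:\,u_{t+1}\leq u}\eta_t\bar\zeta_t,\qquad0\leq u\leq\tau.
\]
Fix $s\leq t<n$. For $0\leq v<\eta_t$ put $D(v)=f_t-v\nabla F(f_t)-W_{u_t+v}$, which depends only on examples before $z_t$. By \eqref{monoFG} and \eqref{var},
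\[
  \frac d{dv}\|D(v)\|^2\leq2L\big(\kappa\eta_t\|\nabla F(f_t)\|+\eta\big)^{1+\alpha}\leq C\eta^{1+\alpha}(1+F(f_t)).
\]
Moreover, $f_{t+1}-W_{u_{t+1}}=D(\eta_t-)-\eta_te_t$, where $e_t=g_t-\nabla F(f_t)-\bar\zeta_t$. We have $\ebb_te_t=0$. By \eqref{var} and \eqref{barzeta},
\[
  \eta\,\ebb_t\|e_t\|^2\leq C\eta F(f_t)^{2p}+C\eta^{1+\alpha'}\leq C\eta^{\alpha'}(F(f_t)+\eta),
\]
where we used $\eta^{1-2p}F^{2p}\leq F+\eta$ and $2p\geq\alpha'$. It follows that
\[
  \ebb_t\|f_{t+1}-W_{u_{t+1}}\|^2\leq\|f_t-W_{u_t}\|^2+C\eta^{1+\alpha'}(F(f_t)+\eta).
\]
Summing and using the second claim of Lemma \ref{lem:hitting}, we get
\begin{equation}\label{fW}
  \ebb\|f_n-W_\tau\|^2\leq C\varepsilon m\eta r.
\end{equation}

\emph{Step 3: passing to Gaussian noise.}
Let $B$ be a Brownian motion such that $B_1$ has the covariance of $\bar\zeta$. Let $\gamma$ interpolate the values $\gamma(u_t)=\sqrt{\eta_t}$, $s\leq t\leq n$, linearly, and let it be constant after $\tau$. Its slopes are at most $(\eta_t-\eta_{t+1})\eta_t^{-3/2}\leq2\Lambda/(T\sqrt\eta)$ in absolute value, and $\tau\leq\Lambda T\eta$. Thus Proposition \ref{prop:diffusion} applies to the solution $X$ of \eqref{sde}, with $\nu=2\Lambda^2\sigma\sqrt\eta$. Put
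\[
  \Delta_u=\sum_{t\geq s:\,u_{t+1}\leq u}\eta_t\bar\zeta_t-\int_0^u\gamma\,dB,\qquad
  \Delta'_t=\sum_{k=s}^{t-1}\Big(\eta_k\bar\zeta_k-\sqrt{\eta_k}\,(B_{u_{k+1}}-B_{u_k})\Big).
\]
If $u\in[u_t,u_{t+1})$, or if $u=\tau$ and $t=n$, the It\^o isometry gives
\[
  \ebb\|\Delta_u-\Delta'_t\|^2\leq\sigma^2\Big(\eta_t^2+\sum_{k=s}^{t-1}\eta_k(\sqrt{\eta_k}-\sqrt{\eta_{k+1}})^2\Big)\leq C\eta^2.
\]
Apply Lemma \ref{lem:coupling} to the sums $\Delta'_t$, with weight $\eta_t/\tau$ for $t<n$ and weight $1$ for $t=n$. Extend this coupling to $(z_s,\dots,z_{n-1})$ and $B$ by sampling each from its conditional law. Then
\[
  \frac1\tau\int_0^\tau\ebb\|\Delta_u\|_\rho^2\,du+\ebb\|\Delta_\tau\|_\rho^2\leq C\eta^2\cdot\eta^{\alpha'-\alpha}\log^3T.
\]
Since $\eta^{\alpha'-\alpha}\log^3T\geq1$, Jensen's inequality gives
\begin{equation}\label{Delta}
  \frac1\tau\int_0^\tau\ebb\|\Delta_u\|_\rho^{1+\alpha}\,du+\ebb\|\Delta_\tau\|_\rho^{1+\alpha}\leq C\varepsilon\eta.
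\end{equation}

The coupling need not be adapted, so we compare $W$ and $X$ pathwise. The function $W-X+\Delta$ starts at zero and is absolutely continuous, with derivative $\nabla G(X)-\nabla G(W)$. By \eqref{monoGG},
\[
  \|W_\tau-X_\tau+\Delta_\tau\|^2\leq2L\int_0^\tau\|\Delta_u\|_\rho^{1+\alpha}\,du.
\]
Put $\tilde f=X_\tau-\Delta_\tau$. Since $\tau\leq2\Lambda m\eta$ and $\eta\leq r$, \eqref{fW} and \eqref{Delta} give
\begin{equation}\label{close}
  \ebb\|f_n-\tilde f\|^2\leq C\varepsilon m\eta r.
\end{equation}

\emph{Step 4: returning to the algorithm.}
By \eqref{double}, $F(\tilde f)\leq2G(X_\tau)+2L\|\Delta_\tau\|_\rho^{1+\alpha}$. Apply Proposition \ref{prop:diffusion} to the first term, and \eqref{Delta} with Markov's inequality to the second. For a constant $C'\geq1$ we obtain
\begin{equation}\label{good}
  \Pr\{F(\tilde f)>C'r\}\leq6e^{-w}+C\varepsilon.
\end{equation}
Take $C_2=C_1C'$ and apply \eqref{hitting} at time $n$, conditionally on $f_n$. The probability in the proposition is at most
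\[
  \ebb\min\Big\{1,\ \frac{\operatorname{dist}(f_n,\{F\leq C'r\})^2}{\eta r(T+2-n)}\Big\}.
\]
This depends only on the law of $f_n$, so we may evaluate it under our coupling. By \eqref{close} and \eqref{good}, it is at most $6e^{-w}+C\varepsilon+C\varepsilon m/(T+2-n)$, which is the stated bound.
\end{proof}

Since $\varepsilon$ is polynomially small in $T$, a bounded number of applications reaches the last iterate.

\begin{proof}[Proof of Theorem \ref{thm:main} under {\rm(a)}, and of Theorem \ref{thm:moment}]
Let $N=\lceil T^{\alpha'\theta/4}\rceil$ and $J=\lceil4/(\alpha'\theta)\rceil$, so that $N^J\geq T$. For $0\leq j\leq J$, let $I_j$ be the set of integers $t$ with
\[
  \max\{T/2,\ T+2-N^j\}\leq t\leq T+1.
\]
Then $I_J$ contains all integers in $[T/2,T]$, and $I_0=\{T+1\}$. Let $w$ satisfy the hypothesis of Lemma \ref{lem:entrance}, and let $r_J=CR_T(w)\geq\eta w$ be the level given by that lemma. Put $r_{j-1}=C_2r_j$ and $E_j=\{\min_{t\in I_j}F(f_t)\leq r_j\}$.

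On $E_j$, let $s$ be the first index in $I_j$ with $F(f_s)\leq r_j$. It is determined by the examples preceding $z_s$. If $s\in I_{j-1}$, then $E_{j-1}$ holds. Otherwise, condition on the past and apply Proposition \ref{prop:stage} with $n=T+2-N^{j-1}$. This gives $\Pr\{E_j\setminus E_{j-1}\}\leq6e^{-w}+C\varepsilon N$.

Now $\varepsilon N\leq CT^{-3\alpha'\theta/4}\log^3T$ and $r_0=C_2^Jr_J\leq CR_T(w)$. For large $T$ we conclude that
\begin{equation}\label{moderate}
  \Pr\{\hat A_{T+1}>CR_T(w)\}\leq\Pr\{\Omega_0^c\}+(4+6J)e^{-w}+\tfrac12T^{-\alpha'\theta/2}.
\end{equation}
Choose $w=\log((8+12J)/\delta)$, which is at most $C\log\frac e\delta$. Under \eqref{B} and (a), the right side is at most $\delta$.

Under \eqref{Q} we may assume $\delta\geq1/T$, because the claim for smaller $\delta$ follows from the claim for $\delta=1/T$. Then $\eta w\leq1$ for large $T$, and \eqref{moderate} and \eqref{omega0} prove Theorem \ref{thm:moment}.
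\end{proof}

\subsection{Proofs for high confidence levels}\label{sec:high}
In this subsection \eqref{B} holds. If $\delta<T^{-\alpha\theta/2}$, then $\log T\leq C\log\frac1\delta$. It therefore suffices to prove a bound in which $\log T$ and $\log\frac1\delta$ enter additively. Put $\Gamma(f)=\sup_z\|g(f,z)\|$ and, for $b\geq1$,
\[
  \rcal_b=\Big\{f\in H_K:\ \max\big\{\ebb\|g(f,z)\|^2,\ \Gamma(f)\|\nabla F(f)\|,\ \eta^{2p}\Gamma(f)^2\big\}\leq b\Big\}.
\]

\begin{lemma}\label{lem:envelope}
Let $b,w\geq1$. With probability at least $1-e^{-w}$,
\[
  F(f_n)\leq C\big(F(f_s)+b\eta(w+\log T)\big)
\]
for all pairs $T/2\leq s<n\leq T+1$ such that $f_s,\dots,f_{n-1}\in\rcal_b$. The constant does not depend on $b$.
\end{lemma}
\begin{proof}
Fix $s$ and $n$. For $s\leq t\leq n$ put
\[
  \tau_t=\eta^{1-2p}+\sum_{k=t}^{n-1}\eta_k,\qquad N_t=\min_{h\in H_K}\Big\{F(h)+\frac{\|f_t-h\|^2}{2\tau_t}\Big\}.
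\]
Let $h_t$ be the minimizer, and let $d_t=(f_t-h_t)/\tau_t=\nabla F(h_t)$. Monotonicity of $\nabla F$ gives $\|d_t\|\leq\|\nabla F(f_t)\|$.

For $t<n$, the point $h=h_t+\eta_td_t$ lies between $h_t$ and $f_t$. By convexity,
\[
  F(h)\leq F(h_t)+\frac{\eta_t}{\tau_t}\big(F(f_t)-F(h_t)\big)\leq F(h_t)+\eta_t\inn{\nabla F(f_t),d_t}.
\]
Also $f_{t+1}-h=\tau_{t+1}d_t-\eta_tg_t$. Using $h$ in the definition of $N_{t+1}$, we obtain
\[
  N_{t+1}-N_t\leq Y_t:=-\frac{\eta_t}2\|d_t\|^2+P_t+Q_t,
\]
where $P_t=\eta_t\inn{d_t,\nabla F(f_t)-g_t}$ and $Q_t=\eta_t^2\|g_t\|^2/(2\tau_{t+1})$.

Let $\lambda=1/(8\Lambda^2\eta b)$. If $f_t\in\rcal_b$, then
\[
  \lambda|P_t|\leq\tfrac12,\quad\lambda Q_t\leq\tfrac14,\quad\ebb_tP_t=0,\quad\ebb_tP_t^2\leq b\eta_t^2\|d_t\|^2,\quad\ebb_tQ_t\leq\frac{b\eta_t^2}{2\tau_{t+1}}.
\]
Since $e^a\leq1+a+a^2$ for $a\leq1$ and $2\lambda b\eta_t\leq\frac12$,
\[
  \ebb_te^{\lambda(P_t+Q_t)}\leq1+2\lambda\ebb_tQ_t+2\lambda^2\ebb_tP_t^2\leq\exp\Big(\frac{\lambda b\eta_t^2}{\tau_{t+1}}+\frac{\lambda\eta_t}2\|d_t\|^2\Big).
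\]
Let $Y'_t=Y_t$ if $f_t\in\rcal_b$, and $Y'_t=0$ otherwise. Then $\ebb_te^{\lambda Y'_t}\leq\exp(\lambda b\eta_t^2/\tau_{t+1})$. Since $\tau_{t+1}\geq(n-t)\eta$, we have $\sum_{t=s}^{n-1}\eta_t^2/\tau_{t+1}\leq C\eta\log T$. Markov's inequality and a union bound over at most $T^2$ pairs give, with probability at least $1-e^{-w}$,
\[
  \sum_{t=s}^{n-1}Y'_t\leq Cb\eta(w+\log T)\quad\text{for all pairs }(s,n).
\]
For the pairs in the statement, $N_n\leq F(f_s)+Cb\eta(w+\log T)$ follows. Finally, \eqref{double} and $\|f_n-h_n\|^2\leq2\eta^{1-2p}N_n$ give
\[
  F(f_n)\leq2N_n+C\eta^{\frac{1-\alpha}2}N_n^{\frac{1+\alpha}2}\leq C(N_n+\eta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the remaining claims of Theorem \ref{thm:main}]
Since $S_TR\geq1$, all claims follow from case (a) when $\delta\geq T^{-\alpha\theta/2}$. Assume $\delta<T^{-\alpha\theta/2}$ and take $w=\log(5/\delta)$. Then $\eta(w+\log T)\leq CR$ and $R_T(w)\leq CR$.

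With probability at least $1-\delta$, the conclusions of Lemmas \ref{lem:entrance} and \ref{lem:envelope} both hold, for a deterministic $b$ chosen below. On this event $\Gamma(f_t)\leq C(S_TR)^{\alpha/2}$ for all $t\leq T+1$. Moreover, there are $s\in[T/2,T]$ and a constant $C_3$, independent of $b$, such that $F(f_s)\leq C_3R$ and
\begin{equation}\label{boot}
  f_s,\dots,f_{n-1}\in\rcal_b\quad\Longrightarrow\quad F(f_n)\leq C_3bR\qquad(s<n\leq T+1).
\end{equation}
Since $\|\nabla F\|\leq\Gamma$, all iterates belong to $\rcal_b$ for $b=C(S_TR)^\alpha$. This proves the last claim of the theorem. Under (c), $\rcal_b=H_K$ for a constant $b$, and \eqref{main} follows.

Under (b), the inequality $\alpha/2\leq p$ gives $\Gamma(f_t)R^p\leq C(S_TR^2)^p\leq C$. Suppose that $bR\leq1$ and $F(f_t)\leq C_3bR$. By \eqref{var} and $\eta\leq R$, the three quantities in the definition of $\rcal_b$ are then at most $C$, $Cb^p$ and $C$ at $f_t$. All of them are thus at most $C_4\sqrt b$, where $C_4\geq1$ does not depend on $b$.

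Take $b=C_4^2$. Since $R\leq\sqrt{\Lambda/S_T}$ and $S_T$ may be assumed large, $bR\leq1$ holds. Hence $F(f_t)\leq C_3bR$ implies $f_t\in\rcal_b$. Induction with \eqref{boot} gives $F(f_{T+1})\leq C_3bR$.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:attained} and \ref{cor:approx}]
If $f_*=f_H$, then $R\leq C(1+V_Tw)/S_T$. In (i), $R\leq Cw/S_T$, and (b) holds for $w\leq\sqrt{S_T}$ after enlarging $\Lambda$. The other bound in (i) is the last claim of Theorem \ref{thm:main}. That claim also gives (ii), where $S_T=c\sqrt{T/w}$ and $S_TR=O(1)$.

For $\eta_t=\eta_1t^{-\theta}$ with $\theta\neq\frac12$, we have $S_T\asymp T^{1-\theta}$ and $V_T\asymp T^{\max\{1-2\theta,0\}}$. This gives (iii). In Corollary \ref{cor:approx} it gives $R=O(T^{-\beta(1-\theta)}+T^{-\theta}w)$, and $\beta(1-\theta)=\theta$.
\end{proof}

\subsection{Proofs for lower bounds}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
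It suffices to give one distribution for each of the terms $1/S_T$, $V_T/S_T$ and $\eta\log\frac1\delta$. We identify a linear function with its coefficient vector. In all three examples the residuals stay in $[-1,1]$, so the two losses give the same iterates and the same excess errors.

\emph{The term $1/S_T$.} Let $d=1$ and $x=y=\sqrt h$ with $h=1/(2S_T)$. Then $f_H=1$ and $1-f_{T+1}=\prod_t(1-\eta_th)\geq\frac12$. Hence $\hat A_{T+1}\geq1/(16S_T)$.

\emph{The term $V_T/S_T$.} We may assume $V_T\geq1$. Let $d=\lceil4S_T\rceil$, let $x$ be uniform on the standard basis, and let $y$ be independent of $x$ and uniform on $\{\pm\frac12\}$. Then $f_H=0$, the coordinates of $f_t$ stay in $[-\frac12,\frac12]$, and $\hat A_t=\|f_t\|^2/(2d)$. Moreover,
\[
  \ebb\|f_{t+1}\|^2\geq(1-2\eta_t/d)\,\ebb\|f_t\|^2+\eta_t^2/4.
\]
Thus $\ebb\|f_{T+1}\|^2\geq V_T/8$ and $\ebb\hat A_{T+1}\geq V_T/(80S_T)$. Theorem \ref{thm:main}(c) for the Huber loss gives $\ebb\hat A_{T+1}^2\leq C(V_T/S_T)^2$. By the Paley--Zygmund inequality, $\hat A_{T+1}\geq V_T/(160S_T)$ with probability at least a positive constant.

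\emph{The term $\eta\log\frac1\delta$.} Use the preceding distribution with $d=1$. Then $f_{T+1}=\sum_tc_ty_t$ with $c_t=\eta_t\prod_{k=t+1}^T(1-\eta_k)$. Let $m=\lfloor1/(4\Lambda\eta)\rfloor$. Since $1\leq S_T\leq\Lambda T\eta$, we have $m\leq T/4$. By \eqref{steps}, the last $m$ coefficients are at least $\eta/2$.

Let $k=\lfloor\frac14\log\frac1\delta\rfloor$. For small $c$ we have $1\leq k\leq m$. Among the last $m$ indices choose $k$ disjoint groups of size $\lfloor m/k\rfloor$. The sum $Y$ of $c_ty_t$ over one group is symmetric, with $\ebb Y^2\geq\eta^2m/(32k)$ and $\ebb Y^4\leq3(\ebb Y^2)^2$. The Paley--Zygmund inequality gives $Y\geq\frac12(\ebb Y^2)^{1/2}$ with probability at least $3/32$. The sum over the remaining indices is non-negative with probability at least $\frac12$. These events are independent, and they all occur with probability at least $e^{-4k}\geq\delta$. On their intersection,
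\[
  \hat A_{T+1}=\tfrac12f_{T+1}^2\geq\frac{\eta^2mk}{256}\geq\frac{\eta k}{2048\Lambda}.\qedhere
\]
\end{proof}

\appendix
\section{Some Additional Proofs}
\begin{proof}[Proof of Lemma \ref{lem:scalar}]
Integrating the H\"older condition gives
\[
  0\leq\varphi(a+h)\leq\varphi(a)+\varphi'(a)h+\frac{L|h|^{1+\alpha}}{1+\alpha}.
\]
Adding the inequalities for $h$ and $-h$ proves \eqref{mid}. Minimizing over $h$ gives $pL^{-1/\alpha}|\varphi'(a)|^{1/p}\leq\varphi(a)$, which is the first part of \eqref{self}. For $\alpha=1$ this reads $\varphi'(a)^2\leq2L\varphi(a)$, and the second part follows from $\eta_t\leq1/(4L\kappa^2)$. For $\alpha<1$ we have $2p<1$, so Young's inequality gives $2\kappa^2\varphi'(a)^2\leq\varphi(a)/\Lambda+C$. We then multiply by $\eta_t\leq\Lambda$.

If the left side of \eqref{mono} is negative, then $a-b$ and $a-b+h$ have opposite signs. Both are then at most $|h|$ in absolute value, and \eqref{mono} follows from the H\"older condition.
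\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:coupling}]
We first treat a single sum. Let $\xi_1,\dots,\xi_m$ be independent, centered, finitely valued vectors in a Euclidean space, with $\|\xi_k\|\leq b$. Let $U$ be a linear map into another Euclidean space. We claim that $U\sum_k\xi_k$ can be coupled with a centered Gaussian vector $\chi$ of the same covariance so that
\begin{equation}\label{single}
  \Big(\ebb\Big\|U\sum_k\xi_k-\chi\Big\|^2\Big)^{1/2}\leq b\|U\|_\hs\big(2+\sqrt{\log m}\big).
\end{equation}

\emph{Step 1: embedding.}
List the values of $\xi_k$ and reveal successively whether $\xi_k$ equals each of them. The conditional means form a finite martingale, each of whose nontrivial steps has two possible outcomes. Replace each such step by a standard Brownian motion on the segment between the two outcomes, stopped at an endpoint. The exit probabilities are correct because they are determined by the mean.

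This gives a continuous martingale $\Xi^k$ with $\Xi^k_0=0$ and $\|\Xi^k\|\leq b$. It is constant after a time $\mu_k$, and its final value has the law of $\xi_k$. Its bracket has density $e^k_u\otimes e^k_u$, where $e^k_u$ is a unit vector for $u<\mu_k$ and zero afterwards. The function $h(u)=\ebb\|\Xi^k_\infty-\Xi^k_u\|^2=\ebb(\mu_k-u)_+$ satisfies
\[
  h(u)=\ebb\big[\|\Xi^k_\infty\|^2-\|\Xi^k_u\|^2\big]\leq b^2\Pr\{\mu_k>u\}=-b^2h'(u)
\]
for almost every $u$, and $h(0)\leq b^2$. Hence $h(u)\leq b^2e^{-u/b^2}$. Take the $\Xi^k$ independent, and put $N_u=U\sum_k\Xi^k_u$ and $u_0=b^2\log m$. Then
\begin{equation}\label{remainder}
  \ebb\|N_\infty-N_{u_0}\|^2\leq b^2\|U\|_\hs^2.
\end{equation}

\emph{Step 2: fluctuations of the bracket.}
The bracket of $N$ has density $\hat\Sigma_u=\sum_kUe^k_u\otimes Ue^k_u$. Put $\Sigma_u=\ebb\hat\Sigma_u$, fix $u$, and drop it from the notation. Almost surely $\hat\Sigma$ vanishes on $\ker\Sigma$, so we take inverse powers on the range of $\Sigma$. In an orthonormal eigenbasis of this range, with eigenvalues $a_i>0$, define
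\[
  Z_{ij}=\frac{(\hat\Sigma-\Sigma)_{ij}}{\sqrt{a_i}+\sqrt{a_j}},
\]
and let $Z$ vanish on $\ker\Sigma$. Then $Z$ is symmetric and $(\Sigma^{1/2}+Z)^2=\hat\Sigma+Z^2$. We use $(\sqrt{a_i}+\sqrt{a_j})^2\geq4\sqrt{a_ia_j}$, independence and $\|e^k\|\leq1$, in this order:
\begin{align*}
  4\,\ebb\|Z\|_\hs^2&\leq\ebb\big\|\Sigma^{-1/4}(\hat\Sigma-\Sigma)\Sigma^{-1/4}\big\|_\hs^2\leq\sum_k\ebb\inn{e^k,U^*\Sigma^{-1/2}Ue^k}^2\\
  &\leq\sum_k\ebb\|U^*\Sigma^{-1/2}Ue^k\|^2=\operatorname{tr}\big(U^*\Sigma^{-1/2}\Sigma\Sigma^{-1/2}U\big)\leq\|U\|_\hs^2.
\end{align*}

\emph{Step 3: the Gaussian vector.}
Let $B^1$ and $B^2$ be standard Brownian motions in the target space of $U$, independent of each other and of the embeddings. Put $H_u=\Sigma_u^{1/2}+Z_u$, and let $H_u^+$ be its pseudo-inverse. The martingale $N'=N+\int Z\,dB^1$ has bracket density $H^2$. By L\'evy's characterization, $B^3=\int H^+dN'+\int(I-H^+H)\,dB^2$ is a standard Brownian motion, and $N'=\int H\,dB^3$.

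Since $\Sigma_u$ is deterministic, $\chi'=\int_0^{u_0}\Sigma_u^{1/2}dB^3_u$ is Gaussian with the covariance of $N_{u_0}$. Furthermore,
\[
  N_{u_0}-\chi'=\int_0^{u_0}Z_u\,dB^3_u-\int_0^{u_0}Z_u\,dB^1_u
\]
has $L^2$ norm at most $\sqrt{u_0}\,\|U\|_\hs$, by Step 2. Add to $\chi'$ an independent centered Gaussian vector with the covariance of $N_\infty-N_{u_0}$, and call the sum $\chi$. The triangle inequality and \eqref{remainder} prove \eqref{single}.

\emph{Step 4: partial sums.}
Return to the setting of the lemma, and let $H_0\subset H_K$ be the finite-dimensional span of the values of the $\xi_k$. Let $l=1+\lceil\log_2m\rceil$, and let $\mathcal I$ be the family of dyadic intervals of $\{1,\dots,2^{l-1}\}$. Each $k$ lies in $l$ of these intervals. Each set $\{1,\dots,j\}$ is the disjoint union of a subfamily $\mathcal I_j$ with at most $l$ members.

Let $\xi'_k\in H_0^{\mathcal I}$ have component $\xi_k$ at the intervals containing $k$, and zero elsewhere. Then $\|\xi'_k\|^2\leq lb^2$. Define $\chi'_k$ from $\chi_k$ in the same way, and put
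\[
  U\big((h_I)_{I\in\mathcal I}\big)=\Big(\sqrt{\pi_j}\sum_{I\in\mathcal I_j}h_I\Big)_{j=1}^m,
\]
where each component on the right carries the norm $\|\cdot\|_\rho$. For an orthonormal basis $(e_i)$ of $H_0$, we have $\sum_i\|e_i\|_\rho^2=\ebb\sum_i\inn{e_i,K_x}^2\leq\kappa^2$. Hence $\|U\|_\hs^2\leq l\kappa^2\sum_j\pi_j$.

The vector $U\sum_k\chi'_k$ is Gaussian with the covariance of $U\sum_k\xi'_k$. Couple these two vectors by \eqref{single}, and sample the sequences $(\xi_k)$ and $(\chi_k)$ from their conditional laws. The squared distance between the two vectors equals $\sum_j\pi_j\|\sum_{k\leq j}(\xi_k-\chi_k)\|_\rho^2$. Its expectation is at most $l^2\kappa^2b^2(2+\sqrt{\log m})^2\sum_j\pi_j$, as required.
\end{proof}

\end{document}
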